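# The Mean Field as Memory: Major-Minor Mean Field Control with Hidden Major States

Claude

*Autonomous unpublished manuscript*

## Abstract

Major-minor mean field control (M3FC) reduces the cooperative control of many agents to one Markov decision process, which is solved by stationary policies of the current major state and mean field. The reduction needs an observed major state, yet the same memoryless policies are used when part of that state is hidden. We ask what they lose. For a single agent, the loss can be large. For a large population, we show that it vanishes, because a policy can store its past in small displacements of the mean field. Suppose that the mean field can be steered in $d$ directions, that the hidden state has $s+1$ values, and that the minor agents can sense which of $\kappa$ classes it lies in. Under a standard condition on the discount factor, a stationary memoryless policy for $N$ agents is then within $\mathcal O(N^{-d/(2d+\kappa s)}\log^2N)$ of the best centralized, history-dependent controller. No filter stability is needed. A lower bound matches this rate up to the logarithm. We also determine the optimal exponent for all other discount factors, and for policies with a prescribed Lipschitz constant.

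## 1 Introduction

Mean field control makes multi-agent reinforcement learning tractable by describing many similar agents through their empirical distribution, the mean field (MF). The M3FC model of Cui et al. (2024a) adds a major agent, whose state is not averaged out. Their dynamic programming theorem shows that stationary policies of the major state and the MF suffice, and their algorithm searches over such policies.

**Hidden major states.** One of their own benchmarks falls outside this argument. In the Foraging problem, the foraging areas belong to the major state, but no agent observes them. The policy is nevertheless a feed-forward network of the current observation. This raises a question: *how much do memoryless M3FC policies lose when the major state is hidden?*

**Limitations of existing theory.** For one agent, memoryless policies can be far from optimal under partial observation (Littman, 1994; Singh et al., 1994). The usual remedies give the policy extra memory, and MF models with hidden states do the same (Table 1). An M3FC policy, however, both observes and influences a real vector, the MF, which is accurate to order $N^{-1/2}$. It can write into this vector at one step and read from it at the next. Writing costs reward and reading is noisy, so the value of this memory has to be computed.

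*Table 1: How related works keep track of the past. See also Appendix A.*

| Ref. | many agents | hidden state | the past is stored in |
|---|:-:|:-:|---|
| Cui et al. (2024a), theory | ✓ | ✗ | (not needed) |
| Şen & Caines (2016) | ✓ | ✓ | nonlinear filters |
| Bayraktar & Kara (2026) | ✓ | ✓ | local histories |
| Kara & Yüksel (2022) | ✗ | ✓ | a finite window |
| Peshkin et al. (1999) | ✗ | ✓ | added memory bits |
| this work | ✓ | ✓ | the existing MF |

**Contribution.** We show that (i) in the MF limit with finitely many observations, memory has no value as soon as minor actions have any effect on the MF; (ii) in finite systems, memoryless policies approach the centralized, history-dependent optimum at an explicit polynomial rate; and (iii) the exponent of this rate is optimal for every value of the parameters. The idea behind (i) is classical in decentralized control. The main results are (ii) and (iii).

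## 2 Major-Minor Mean Field Control with Hidden States

*Notation: We write $[m]=\{1,\dots,m\}$. For $\nu\in\mathbb R^{\mathcal X}$ let $\|\nu\|=\frac12\sum_x|\nu(x)|$. All spaces of probability measures carry the total variation distance, and $B(\nu,\ell)$ is a closed ball. An $\eta$-net of a set is a maximal subset whose points are more than $\eta$ apart. By comparing volumes, a ball of radius $a\eta$ in an $n$-dimensional normed space contains at most $(2a+1)^n$ points of an $\eta$-net. Constants $C$ may change from line to line and depend only on the system and on the exponent $\alpha$ below. All maps are measurable, and ties are broken measurably.*

### 2.1 Finite-Agent System

There are $N$ minor agents with finite state and action spaces $\mathcal X,\mathcal U$. Their states $x^i_t$ have empirical distribution $\mu^N_t$. The major state consists of a hidden part $e_t\in\mathcal E$, where $|\mathcal E|=s+1\ge2$, and an observation $y_t\in\mathcal Y$. The space $\mathcal Y$ and the major action space $\mathcal U^0$ are compact metric spaces.

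The hidden state acts on minor agents through its *class* $c_t=\phi(e_t)$, for a surjection $\phi\colon\mathcal E\to[\kappa]$. If $\kappa=1$, it acts on them only through $y_t$. If $\kappa=s+1$, the dependence is arbitrary. Initially $e_0\sim b_0$ and $x^i_0\sim\mu_0$, all independently. Then, with conditionally independent draws,

$$
\begin{aligned}
y_t&\sim O(\cdot\mid e_t),\\
x^i_{t+1}&\sim p(\cdot\mid x^i_t,u^i_t,c_t,y_t,u^0_t,\mu^N_t),\\
e_{t+1}&\sim p^0(\cdot\mid e_t,y_t,u^0_t,\mu^N_t).
\end{aligned}\tag{1}
$$

The objective is $J^N=\mathbb E\sum_{t\ge0}\gamma^tr_t$, where $\gamma\in(0,1)$ and $r_t=r(e_t,y_t,u^0_t,\mu^N_t)\in[0,1]$.

We compare two kinds of policies.

- A **general policy** chooses all actions $(u^0_t,\dots,u^N_t)$ jointly. It may use all observations and all individual minor states up to time $t$, and an independent random seed.
- A **memoryless policy** has the form used by Cui et al. (2024a, Algorithm 1). It draws $(u^0_t,\pi_t)\sim\tilde\pi(\cdot\mid y_t,\mu^N_t)$ from a time-independent kernel, where $\pi_t\in\mathcal D:=\mathcal P(\mathcal U)^{\mathcal X}$ is a decision rule. Minor agents then draw $u^i_t\sim\pi_t(\cdot\mid x^i_t)$ independently.

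Let $\Pi_L$ contain the memoryless policies for which every map $\mu\mapsto\tilde\pi(\cdot\mid y,\mu)$ is $L$-Lipschitz. The value $L=\infty$ imposes no constraint. We study the gap

$$
\Delta(N,L)=\sup_{\text{general}}J^N-\sup_{\Pi_L}J^N .
$$

**Assumption 1.** The kernels $p,p^0$ and the reward $r$ are Lipschitz in $\mu$, uniformly in their other arguments. We write $L_p$ for the constant of $p$ and put $\Lambda=1+L_p$.

### 2.2 Mean Field Control Limit

Given the class $c$, the expected next MF is

$$
T_c(y,u^0,\mu,\pi)=\sum_{x,u}\mu(x)\,\pi(u\mid x)\,p(\cdot\mid x,u,c,y,u^0,\mu).
$$

It is affine in $\pi$ and $\Lambda$-Lipschitz in $\mu$. We write $T_c(\pi)$ when the other arguments are fixed.

The limit system, denoted by $N=\infty$, starts at $\mu_0$ and follows $\mu^\infty_{t+1}=T_{c_t}(y_t,u^0_t,\mu^\infty_t,\pi_t)$. Its general policies choose $(u^0_t,\pi_t)$ from a seed and the history of observations and MFs.

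**Proposition 1.** *Let Assumption 1 hold, let $\mathcal Y$ be finite, and suppose that $\pi\mapsto T_c(y,u^0,\mu,\pi)$ is non-constant for every $(c,y,u^0,\mu)$. Then $\Delta(\infty,L)\to0$ as $L\to\infty$.*

Some such condition is needed, since for $|\mathcal X|=1$ the model is an ordinary partially observed decision problem. The proof perturbs the decision rules until distinct histories lead to distinct MFs. It uses arbitrarily high precision, which a finite population does not have.

### 2.3 Finite Agent Convergence

For rates, we quantify what the minor agents can do.

**Assumption 2.** There are an integer $d\ge1$ and $\rho\in(0,1]$ such that the following hold at every $(y,u^0,\mu)$.

- *Steering.* There is an affine map $z\mapsto\sigma_z$ from $[0,1]^d$ to $\mathcal D$ with $\|T_c(\sigma_z)-T_c(\sigma_{z'})\|\ge\rho|z-z'|_\infty$ for all $c,z,z'$.
- *Probing.* For each pair $c\ne c'$, some $\sigma\in\mathcal D$ satisfies $\|T_c(\sigma)-T_{c'}(\sigma)\|\ge\rho$.

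**Remark 1.** Probing is vacuous for $\kappa=1$. Moreover, let $\mathcal Y,\mathcal U^0$ be finite and $d=\min(|\mathcal X|,|\mathcal U|)-1\ge1$. Then Assumption 2 holds for Lebesgue-almost every kernel $p$ that does not depend on $\mu$. Indeed, some state $x$ has $\mu(x)\ge1/|\mathcal X|$, and it suffices to vary $\pi(\cdot\mid x)$. For almost every $p$, any $d+1$ actions give affinely independent transition laws, and the difference between the transition laws of two classes is non-constant in $u$.

The MF can be read only up to its sampling noise, and only up to the sensitivity of the policy. We combine both limits in the *resolution* $R=\min(\sqrt N,L)$. Define also

$$
\beta(\alpha)=\frac{2\alpha d}{2d+\alpha\kappa s},\qquad
\alpha_*=\begin{cases}1&\text{if }\gamma\Lambda\le1,\\ \log(1/\gamma)/\log\Lambda&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1]$ satisfy $\gamma\Lambda^\alpha<1$. Then, whenever $3\le R<\infty$,*

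$$
\Delta(N,L)\le C\,R^{-\beta(\alpha)}\log^2R .
$$

*For $L=\infty$, the bound is achieved by a deterministic map $(y,\mu)\mapsto(u^0,\pi)$.*

The last statement means that the agents need no shared randomness. Nothing is assumed about the observation channel or about mixing of the hidden state.

**Theorem 2.** *Let $d,s\ge1$, $\kappa\in[s+1]$, $\gamma\in(0,1)$ and $\Lambda\ge1$. There is a system satisfying Assumptions 1 and 2 with these parameters such that, for $\alpha=1$ and for each $\alpha\in(\alpha_*,1]$,*

$$
\Delta(N,L)\ge C^{-1}R^{-\beta(\alpha)}
$$

*whenever $R$ is finite and sufficiently large. In its limit system, no memoryless policy is optimal.*

Letting $\alpha\to\alpha_*$ in both theorems answers our question.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$
\Delta(N,\infty)\le N^{-\frac{\alpha_*d}{2d+\alpha_*\kappa s}+o(1)},
$$

*and for every choice of the parameters there is a system for which equality holds. If $\gamma\Lambda<1$, its gap lies between $C^{-1}N^{-d/(2d+\kappa s)}$ and $CN^{-d/(2d+\kappa s)}\log^2N$ for large $N$.*

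For example, $d=s=\kappa=1$ and $\gamma\Lambda<1$ give the exponent $1/3$. Theorem 2 also shows that a fixed Lipschitz constant can leave a gap that no population size removes.

## 3 Mean Field Memory Policies

The exponent comes from the following count. A displacement of the MF by $\delta$ costs about $\varepsilon=\delta^\alpha$ and can encode $(\delta R)^d$ messages. An $\varepsilon$-optimal controller must remember one of about $\varepsilon^{-s/2}$ continuations. It writes before the class $c_t$ is revealed, so it has to provide one continuation for each class. Solving $(\delta R)^d=\varepsilon^{-\kappa s/2}$ gives $\varepsilon=R^{-\beta(\alpha)}$. We now construct a policy that realizes this count.

### 3.1 A Finite Controller

Fix $\varepsilon\in(0,1)$ and $\bar\Lambda>\Lambda$ with $\gamma\bar\Lambda^\alpha<1$. Put

$$
\delta=\varepsilon^{1/\alpha},\qquad \delta_t=\delta\bar\Lambda^t,\qquad H=\Big\lceil\frac{\log(1/\varepsilon)}{1-\gamma}\Big\rceil .
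$$

Since $\min(1,\delta_t)\le\delta_t^\alpha$, we have

$$
\gamma^H\le\varepsilon,\qquad\sum_{t\ge0}\gamma^t\min(1,\delta_t)\le C\varepsilon.\tag{2}
$$

The first lemma is a form of the polytope approximation theorem of Dudley (1974) and Bronshtein & Ivanov (1975).

**Lemma 1.** *There is an integer $m\le C\varepsilon^{-s/2}$ such that every nonempty $\mathcal A\subseteq[0,(1-\gamma)^{-1}]^{\mathcal E}$ contains vectors $a_1,\dots,a_m$ with*

$$
\max_j\langle b,a_j\rangle\ge\sup_{a\in\mathcal A}\langle b,a\rangle-\varepsilon\quad\text{for all }b\in\mathcal P(\mathcal E).
$$

Let $\mathcal K_t\ni\mu_0$ be a $\delta_t$-net of $\mathcal P(\mathcal X)$, with nearest-point map $[\cdot]_t$. A *node* is a triple $n=(t,k,j)$ with $0\le t\le H$, $k\in\mathcal K_t$ and $j\in[m]$. The point $k$ serves as an approximation of the MF.

For $t<H$, a *plan* at $(t,k)$ is a map

$$
y\mapsto(u^0,\pi,j_1,\dots,j_\kappa)\in\mathcal U^0\times\mathcal D\times[m]^\kappa .
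$$

It determines the successor nodes $\operatorname{next}(y,c)=\big(t+1,[T_c(y,u^0,k,\pi)]_{t+1},j_c\big)$.

We assign vectors $a_n\in[0,(1-\gamma)^{-1}]^{\mathcal E}$ to the nodes backwards in time, starting with $a_n=0$ at time $H$. The *payoff vector* of a plan at $(t,k)$ is

$$
a(e)=\int\Big[r(e,y,u^0,k)+\gamma\sum_{e'}p^0(e'\mid e,y,u^0,k)\,a_{\operatorname{next}(y,\phi(e))}(e')\Big]O(\mathrm dy\mid e).\tag{3}
$$

Apply Lemma 1 to the payoff vectors of all plans at $(t,k)$. The node $(t,k,j)$ receives the $j$-th selected vector, together with a plan that produces it. Finally, let $n_0$ maximize $\langle b_0,a_n\rangle$ among the nodes $(0,\mu_0,j)$, and call the maximum $W$.

**Lemma 2.** *If $N^{-1/2}\le\delta$, then every general policy satisfies $J^N\le W+C\varepsilon$.*

### 3.2 Writing into the Mean Field

It remains to store the current node. At the next step, the policy knows neither the previous MF nor the decision rule that was perturbed. It therefore does not know the size of the displacement, or even the directions in which it was possible. We solve this by labelling the whole simplex once, at random, so that every small steerable region contains all the labels we need.

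**Lemma 3.** *Under Assumption 2 there is a constant $C_1\ge 1$ with the following property. Let $M\ge2$, $i_0\in[M]$, $\ell\in(0,1/2]$ and $\delta\in(0,1]$ satisfy*

$$
(\delta/\ell)^d\ge C_1M^\kappa\log(M/\ell).\tag{4}
$$

*Then there is a map $\chi\colon\mathcal P(\mathcal X)\to[M]$, equal to $i_0$ on $B(\mu_0,\ell)$, such that for all $(y,u^0,\mu,\pi)$ and all $i_1,\dots,i_\kappa\in[M]$ there is $\pi'\in\mathcal D$ with*

$$
\|T_c(\pi')-T_c(\pi)\|\le\delta\quad\text{and}\quad\chi\equiv i_c\text{ on }B(T_c(\pi'),\ell)\qquad\text{for all }c\in[\kappa].\tag{5}
$$

*The rule $\pi'$ can be chosen as a measurable function of these data.*

The MF already reveals $k$ approximately, so a label needs only a bounded amount of information about $k$. Let $A=3/(1-\Lambda/\bar\Lambda)$. Color each $\mathcal K_t$ greedily with at most $(4A+1)^{|\mathcal X|}$ colors, so that distinct points within distance $2A\delta_t$ have different colors. The *label* of the node $(t,k,j)$ is $(t,\operatorname{color}(k),j)$. For any $\nu$, at most one node with a given label satisfies $\|\nu-k\|\le A\delta_t$. We apply Lemma 3 to these labels, taking for $i_0$ the label of $n_0$.

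> **Algorithm 1: Mean field memory policy**
>
> **Input:** the current observation $y$ and MF $\mu$.
>
> 1. If $L=\infty$, set $\nu=\mu$. Otherwise draw $\zeta$ uniformly from $[-1/L,1/L]^{\mathcal X}$, and let $\nu$ be a nearest point of $\mathcal P(\mathcal X)$ to $\mu+\zeta$.
> 2. Find the node $(t,k,j)$ with $t<H$, label $\chi(\nu)$ and $\|\nu-k\|\le A\delta_t$. If there is none, output a fixed default action and stop.
> 3. Evaluate the plan of this node at $y$, obtaining $u^0$, $\pi$ and the successor nodes.
> 4. Take $\pi'$ from Lemma 3 at $(y,u^0,\nu,\pi)$, with $i_c$ the label of $\operatorname{next}(y,c)$.
> 5. Output $(u^0,\pi')$.

The policy is stationary, since it reads even the time $t$ from the MF.

## 4 A Forecasting Problem

The system in Theorem 2 asks the major agent to repeat a forecast that was displayed one step earlier. Meanwhile, the minor agents should stay evenly spread.

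**Major agent.** Let $b_0$ be uniform and let $\phi$ be any surjection. Take $\mathcal U^0=\mathcal P(\mathcal E)$ and $\mathcal Y=\mathcal P(\mathcal E)^\kappa$. The observation $y_t=(y_t^1,\dots,y_t^\kappa)$ is uniform on $\mathcal Y$, regardless of $e_t$. The next hidden state is drawn from $b_{t+1}:=y_t^{c_t}$.

**Minor agents.** A minor state consists of a position in $\{0,\dots,d\}$, a sensor value in $[\kappa]$, and a status, which is *new*, *sound* or *faulty*. All agents start in $(0,1,\text{new})$, and $\mathcal U=\{0,\dots,d\}$. Let $\bar\mu$ be the position marginal of $\mu$, let $g(\mu)=\|\bar\mu-\mathrm{Unif}\|$, and let $f(\mu)$ be the faulty fraction. The three coordinates are updated independently:

- The position becomes the chosen action with probability $1/2$, and is otherwise drawn uniformly.
- The sensor value becomes $c_t$.
- New agents become sound, and faulty agents stay faulty. A sound agent becomes faulty with probability $\min\{1,(\Lambda-1)\max(f(\mu),g(\mu))\}$, and otherwise stays sound.

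**Reward.** With $\mathbf 1_e$ the $e$-th unit vector, set

$$
r=1-\tfrac14\big(|u^0-\mathbf 1_e|_2^2+f(\mu)+g(\mu)\big).
$$

Since $f$ and $g$ are $1$-Lipschitz, Assumption 1 holds with $L_p=\Lambda-1$. For steering, let $\sigma_z$ play action $i\in[d]$ with probability $z_i/d$, and action $0$ otherwise. Distinct classes give next MFs with disjoint supports. Hence Assumption 2 holds with $\rho=1/(2d)$.

## 5 Conclusion and Discussion

Memoryless M3FC policies remain asymptotically optimal when the major state is hidden, provided that the minor agents can steer and probe. Their worst-case loss has an exact exponent. It improves with the number of steerable directions and worsens with the number of classes, since the policy must write for every class before it learns which one occurred.

These results concern what the policy class can achieve. They do not show that policy gradients find such policies, or that the trained Foraging policies of Cui et al. (2024a) use this mechanism. Our policy depends on the initial laws, and its constants are large. Foraging itself has continuous states, which we do not cover. It also remains open whether the factor $\log^2R$ can be removed, and how much the exponent improves when $\mathcal Y$ is a fixed finite set.

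## A Related Work

Signalling through a controlled state goes back to Witsenhausen (1968). Grover et al. (2013) determine the optimal cost of that two-stage problem up to a constant factor. Bismut (1973) and Sandell & Athans (1974) observed that exactly shared real-valued controls can carry information in their low-order digits at arbitrarily small cost. Proposition 1 adapts their observation to the MF.

In reinforcement learning, Peshkin et al. (1999) add writable bits to the environment, and Zhou et al. (2019) describe agents that keep records in their own states. Martin et al. (2026) formalize observations that substitute for memory. Kara & Yüksel (2022) bound the loss of finite windows under filter stability, and Kutay et al. (2026) give lower bounds for controllers with explicit finite memory.

Partial observation in MF systems is studied, among others, by Şen & Caines (2016), Cui et al. (2024b) and Bayraktar & Kara (2026). The last work proves $N^{-1/2}$ rates for history-dependent policies with a common hidden state. Its agents have private observations, whereas ours share $(y_t,\mu^N_t)$. We know of no earlier bound that compares memoryless with history-dependent policies as a function of the population size.

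Our payoff vectors are those of Smallwood & Sondik (1973). The random labelling in Lemma 3 follows the binning idea of Gelfand & Pinsker (1980). An exponent of the same form as $\alpha_*$ appears in the fully observed analysis of Motte & Pham (2023).

## B Proof of Proposition 1

Fix a general policy and a horizon $H$. Fix also a value of the seed that is at least as good as the average. There are finitely many sequences of observations and classes up to time $H$, so the policy produces finitely many MFs. Let $\eta>0$ be less than half the distance between any two distinct ones, and put $\eta_t=\eta(2\Lambda)^{t-H}$.

We build a finite table of points $\nu\in\mathcal P(\mathcal X)$. Each entry carries a history $h(\nu)=(\mu_0,y_0,\dots,y_{t-1},\mu_t)$ of the given policy, with $\|\nu-\mu_t\|\le\eta_t$. The first entry is $\mu_0$, with history $(\mu_0)$.

Process one at a time the pairs $(y,\nu)$ for which $\nu$ is an entry with $t<H$. Let $(u^0,\pi)$ be the choice of the given policy after $(h(\nu),y)$, and put $\mu'_c=T_c(y,u^0,\mu_t,\pi)$. Each $T_c$ is affine and non-constant. Hence the rules $\pi'$ for which some $\nu'_c=T_c(y,u^0,\nu,\pi')$ is already in the table lie in finitely many proper affine subspaces of the affine hull of $\mathcal D$. Choose $\pi'\in\mathcal D$ outside them, so close to $\pi$ that

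$$
\|\nu'_c-\mu'_c\|\le2\Lambda\eta_t=\eta_{t+1}\quad\text{for all }c.
$$

Add the entries $\nu'_c$ with histories $(h(\nu),y,\mu'_c)$. This is consistent: if $\nu'_c=\nu'_{c'}$, then $\|\mu'_c-\mu'_{c'}\|\le2\eta$, so $\mu'_c=\mu'_{c'}$.

Let the memoryless policy play $(u^0,\pi')$ at $(y,\nu)$, and anything at entries with $t=H$. Extend it to the simplex by mixing these choices with a Lipschitz partition of unity in which each entry has weight one at itself. The result lies in $\Pi_L$ for some finite $L$.

Along every sequence of observations and classes, the two policies use the same major actions before time $H$, and their MFs differ by at most $\eta$. By Assumption 1, the hidden states can be coupled so that they separate with probability at most $C\eta$ per step. The returns thus differ by at most $C(\eta+\gamma^H)$, which is arbitrarily small. ∎

## C Proof of Theorem 1

**Sampling errors.** Let $\pi_t$ be the decision rule in use. For a general policy with $N<\infty$, this means that $\pi_t(u\mid x)$ is the fraction of agents in state $x$ who play $u$, with $\pi_t(\cdot\mid x)$ uniform if there are none. Define

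$$
w_0=\|\mu^N_0-\mu_0\|,\qquad w_{t+1}=\|\mu^N_{t+1}-T_{c_t}(y_t,u^0_t,\mu^N_t,\pi_t)\|.
$$

Each $w_t$ is the deviation of an empirical measure of conditionally independent variables from its mean. A variance bound, and Hoeffding's inequality applied to each subset of $\mathcal X$, give

$$
\mathbb Ew_t\le\sqrt{|\mathcal X|/N},\qquad\mathbb P\big(w_t>\sqrt{\log R}/R\big)\le2^{|\mathcal X|}R^{-2}.\tag{6}
$$

For $N=\infty$ we have $w_t=0$.

**Parameters.** Since $\Delta\le(1-\gamma)^{-1}$, we may assume that $R$ is large. Set

$$
\varepsilon=R^{-\beta(\alpha)}\log^2R,\qquad\ell=\big(1+(1+\Lambda)|\mathcal X|\big)\frac{\sqrt{\log R}}R .
$$

The number of labels is $M\le C\varepsilon^{-s/2}\log R$. Using $\beta(\alpha)(d/\alpha+\kappa s/2)=d$, we obtain

$$
\frac{(\delta/\ell)^d}{M^\kappa\log(M/\ell)}\ge C^{-1}(\log R)^{2d/\alpha+\kappa s-d/2-\kappa-1}\ge C^{-1}\sqrt{\log R}.
$$

So (4) holds for large $R$. In particular $\delta\ge\ell\ge N^{-1/2}$, and Lemmas 2 and 3 apply.

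Algorithm 1 is deterministic if $L=\infty$. Otherwise, the laws of $\mu+\zeta$ and $\mu'+\zeta$ have total variation distance at most $L\|\mu-\mu'\|$, so the policy lies in $\Pi_L$. In both cases, its first step gives $\|\nu_t-\mu^N_t\|\le|\mathcal X|/R$.

**The node is read correctly.** Run Algorithm 1. Starting from $n_0$, define nodes $n_t=(t,k_t,j_t)$ for $t\le H$ by $n_{t+1}=\operatorname{next}(y_t,c_t)$, using the plan of $n_t$. Let $\tau$ be the first time with $w_\tau>\sqrt{\log R}/R$. We claim that for all $t\le H$ with $t<\tau$,

$$
\chi(\nu_t)\text{ is the label of }n_t,\qquad\|\nu_t-k_t\|\le A\delta_t.\tag{7}
$$

For $t=0$, this follows from $\|\nu_0-\mu_0\|\le\ell\le\delta$. Suppose that (7) holds at some $t<H$, and that $t+1<\tau$. The algorithm then finds $n_t$, evaluates its plan to get $(u^0_t,\pi)$, and outputs $(u^0_t,\pi')$. We have

$$
\|\nu_{t+1}-T_{c_t}(y_t,u^0_t,\nu_t,\pi')\|\le\frac{|\mathcal X|}R+w_{t+1}+\Lambda\frac{|\mathcal X|}R\le\ell .
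$$

By (5), $\chi(\nu_{t+1})$ is the label of $n_{t+1}$. Next, replace $\pi'$ by $\pi$, then $\nu_t$ by $k_t$, and finally round to $\mathcal K_{t+1}$. This gives

$$
\|\nu_{t+1}-k_{t+1}\|\le\ell+\delta+\Lambda A\delta_t+\delta_{t+1}\le(3+A\Lambda/\bar\Lambda)\,\delta_{t+1}=A\delta_{t+1},
$$

which proves (7).

**The return.** Let $t<H$. The node $n_t$ and the event $\{t<\tau\}$ are determined before $y_t$ is drawn. On this event, the major agent follows the plan of $n_t$, and $\|\mu^N_t-k_t\|\le(A+1)\delta_t$. Replacing $k$ by $\mu$ inside $r$ and $p^0$ changes (3) by at most $C\min(1,\|\mu-k\|)$. Hence

$$
\mathbb E\big[r_t+\gamma a_{n_{t+1}}(e_{t+1})-a_{n_t}(e_t)\big]\ge-C\min(1,\delta_t)-C\,\mathbb P(\tau\le t).
$$

By (6), $\mathbb P(\tau\le t)\le C(t+1)R^{-2}$. Multiply by $\gamma^t$, sum over $t<H$, and use (2) and $r\ge0$. This yields $J^N\ge W-C\varepsilon$ for Algorithm 1. Lemma 2 completes the proof. ∎

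## D Proof of Lemma 1

For each $b\in\mathcal P(\mathcal E)$, choose a maximizer $a(b)$ of $\langle b,\cdot\rangle$ over the closure of $\mathcal A$. Let $Q$ be the orthogonal projection onto the vectors with coordinate sum zero, and put $\Psi(b)=b+Qa(b)$. The image of $\Psi$ lies in a bounded subset of an $s$-dimensional affine space, with a bound independent of $\mathcal A$. It therefore has a Euclidean $\sqrt\varepsilon$-net with at most $C\varepsilon^{-s/2}$ points.

Given $b$, take a net point $\Psi(b')$ within $\sqrt\varepsilon$ of $\Psi(b)$. Since $\langle b',a(b)-a(b')\rangle\le0$ and $Q(b-b')=b-b'$,

$$
\langle b,a(b)-a(b')\rangle\le\big\langle b-b',Q(a(b)-a(b'))\big\rangle\le\tfrac14|\Psi(b)-\Psi(b')|_2^2\le\varepsilon/4 .
$$

Select one vector $a(b')$ for each net point, and replace it by an element of $\mathcal A$ within $\varepsilon/2$ in the maximum norm. Repeat vectors if necessary to obtain exactly $m$. ∎

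## E Proof of Lemma 2

Fix a general policy and condition on its seed. With $\pi_t$ and $w_t$ as in Appendix C, define $k_0=\mu_0$ and $k_{t+1}=[T_{c_t}(y_t,u^0_t,k_t,\pi_t)]_{t+1}$. Then

$$
\|\mu^N_{t+1}-k_{t+1}\|\le w_{t+1}+\Lambda\|\mu^N_t-k_t\|+\delta_{t+1}.
$$

By (6), $N^{-1/2}\le\delta$ and $\bar\Lambda>\Lambda$, it follows that $\mathbb E\|\mu^N_t-k_t\|\le C\delta_t$.

Let $\mathcal G_t$ be generated by the observations and classes before time $t$ and, if $N<\infty$, by the minor states up to time $t$. Let $n_t=(t,k_t,j_t)$, where $j_t$ maximizes $\mathbb E[a_{(t,k_t,j)}(e_t)\mid\mathcal G_t]$. Then $\mathbb Ea_{n_0}(e_0)=W$.

By (1), the minor states at time $t+1$ are independent of $e_{t+1}$ given $(\mathcal G_t,y_t,c_t)$. Thus $j_{t+1}$ can be taken to be a function of $(\mathcal G_t,y_t,c_t)$. The pair $(u^0_t,\pi_t)$ is a function of $(\mathcal G_t,y_t)$. Once the history in $\mathcal G_t$ is fixed, these functions form a plan at $(t,k_t)$ whose realized successor is $n_{t+1}$.

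Apply the inequality of Lemma 1 to the payoff vector of this plan, with $b$ the conditional law of $e_t$ given $\mathcal G_t$. Together with Assumption 1, it gives

$$
\mathbb E\big[r_t+\gamma a_{n_{t+1}}(e_{t+1})\mid\mathcal G_t\big]\le\mathbb E\big[a_{n_t}(e_t)\mid\mathcal G_t\big]+\varepsilon+C\min(1,\|\mu^N_t-k_t\|).
$$

Take expectations, multiply by $\gamma^t$ and sum over $t<H$. By (2), both the error terms and the rewards from time $H$ on contribute at most $C\varepsilon$. ∎

## F Proof of Lemma 3

**Step 1: Many well-separated destinations.** Fix $(y,u^0,\mu,\pi)$. Number the pairs of distinct classes by $h=1,\dots,P$, where $P=\binom\kappa2$. Put $\lambda_h=(\rho/16)^h\delta$ and $\pi_0=\pi$.

For the $h$-th pair $\{c,c'\}$, let $D_h=T_c-T_{c'}$, and let $\sigma$ be a probing rule for this pair. With $\pi^+=(1-\lambda_h)\pi_{h-1}+\lambda_h\sigma$, we have

$$
\lambda_hD_h(\sigma)=D_h(\pi^+)-(1-\lambda_h)D_h(\pi_{h-1}).
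$$

So one of the rules $\pi^+,\pi_{h-1}$ satisfies $\|D_h\|\ge\rho\lambda_h/2=8\lambda_{h+1}$. Call it $\pi_h$. After the last pair, set $\lambda=\lambda_{P+1}$ and

$$
\pi^z=(1-\lambda)\pi_P+\lambda\sigma_z,\qquad F_c(z)=T_c(\pi^z).
$$

Mixing with weight $\lambda_h$ moves each $T_c$ by at most $\lambda_h$. Therefore

$$
\|F_c(z)-T_c(\pi_h)\|\le2\lambda_{h+1}\qquad(0\le h\le P).\tag{8}
$$

For the $h$-th pair, (8) gives $\|F_c(z)-F_{c'}(z')\|\ge4\lambda_{h+1}\ge4\lambda$ for all $z,z'$. Within one class, steering gives $\|F_c(z)-F_c(z')\|\ge\rho\lambda|z-z'|_\infty$.

Let $\eta=20\ell/(\rho\lambda)$, which is at most $1$ if $C_1$ is large. The grid $Z=\eta\mathbb Z^d\cap[0,1]^d$ does not depend on $(y,u^0,\mu,\pi)$, and $|Z|\ge\eta^{-d}\ge C^{-1}(\delta/\ell)^d$. We have shown:

$$
\text{the points }F_c(z),\ (c,z)\in[\kappa]\times Z,\text{ are at least }20\ell\text{ apart.}\tag{9}
$$

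**Step 2: Random labels.** Let $\mathcal F$ be the set of all $\kappa$-tuples of affine maps $[0,1]^d\to\mathcal P(\mathcal X)$ that satisfy (9). Take an $\ell$-net $\mathcal F_0$ of $\mathcal F$ in the supremum norm. Then $|\mathcal F_0|\le(3/\ell)^{\kappa(d+1)|\mathcal X|}$.

Let $G\ni\mu_0$ be an $\ell$-net of $\mathcal P(\mathcal X)$. A ball of radius $8\ell$ contains at most $\Gamma=17^{|\mathcal X|}$ of its points. Independently mark each point of $G$ with probability $1/\Gamma$, and give it an independent uniform label in $[M]$. Call a marked point a *site* if no other marked point lies within distance $8\ell$.

A given $\xi\in G$ is a site with a given label with probability at least

$$
\frac1{\Gamma M}\Big(1-\frac1\Gamma\Big)^{\Gamma-1}\ge q:=\frac1{3\Gamma M}.
$$

This event depends only on the marks and labels in $B(\xi,8\ell)$.

Fix $F\in\mathcal F_0$ and labels $i_1,\dots,i_\kappa$. Choose $\xi_{c,z}\in G$ within distance $\ell$ of $F_c(z)$. By (9), the balls $B(\xi_{c,z},8\ell)$ are disjoint. Call $z\in Z$ *successful* if, for every $c$, the point $\xi_{c,z}$ is a site with label $i_c$. These events are independent over $z$, and each has probability at least $q^\kappa$.

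The probability that some $F\in\mathcal F_0$ and some tuple of labels have no successful $z$ is thus at most

$$
|\mathcal F_0|\,M^\kappa\exp(-q^\kappa|Z|).
$$

By (4), $q^\kappa|Z|\ge(C_1/C)\log(M/\ell)$, while $\log(|\mathcal F_0|M^\kappa/q)\le C\log(M/\ell)$. For large $C_1$, the failure probability is therefore less than $q$. Hence there is an outcome without failures in which $\mu_0$ is a site with label $i_0$. Fix it.

**Step 3: Reading and writing.** Let $\chi(\nu)$ be the label of a nearest site. Sites are more than $8\ell$ apart, so $\chi$ is constant on the ball of radius $4\ell$ around each site. In particular, $\chi\equiv i_0$ on $B(\mu_0,\ell)$.

Given the data of the lemma, approximate the tuple $F$ of Step 1 within $\ell$ by an element of $\mathcal F_0$, and take a successful $z$ for that element. The rule $\pi'=\pi^z$ then has two properties for every $c$:

- $\|T_c(\pi')-T_c(\pi)\|<\delta$, by (8) with $h=0$.
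- $T_c(\pi')$ is at distance less than $3\ell$ from a site with label $i_c$.

These properties imply (5). They are open conditions on $\pi'$, and for fixed $\pi'$ they are measurable conditions on the data. The first rule with both properties in a fixed dense sequence of $\mathcal D$ is therefore a measurable choice. ∎

## G Proof of Theorem 2

We use the system of Section 4 and write $f_t=f(\mu^N_t)$ and $g_t=g(\mu^N_t)$. The function $\beta$ is continuous and increasing, and $\beta(\alpha)<\alpha$. Decreasing $\alpha$ only strengthens the claim, so we may assume that $\beta(\alpha)<\alpha_*$.

Given $b_t$ and everything that a policy sees up to time $t$, the state $e_t$ has law $b_t$. Also, the law of $(b_t,e_t)$ does not depend on the policy. Expanding the square in the reward gives $J^N=J_0-\mathcal C/4$, where $J_0$ does not depend on the policy and

$$
\mathcal C=\sum_{t\ge0}\gamma^t\,\mathbb E|u^0_t-b_t|_2^2+\sum_{t\ge1}\gamma^t\,\mathbb E[f_t+g_t].
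$$

**Step 1: A policy with memory.** Let the minor agents act uniformly at random, and let $u^0_t=b_t$. This is a general policy, because it can remember $y_{t-1}$ and read $c_{t-1}$ from the sensors. For $t\ge1$,

$$
\mathbb Eg_t\le CN^{-1/2},\qquad\mathbb Ef_{t+1}\le\Lambda\,\mathbb Ef_t+(\Lambda-1)\,\mathbb Eg_t .
$$

Since $f_1=0$, we get $\mathbb E[f_t+g_t]\le C\min(1,\Lambda^tN^{-1/2})$. Choose $\alpha'\in(\beta(\alpha),\alpha_*)$. Then $\gamma\Lambda^{\alpha'}<1$, and so

$$
\mathcal C\le CN^{-\alpha'/2}\le CR^{-\alpha'}.\tag{10}
$$

**Step 2: The cost of writing.** Fix a policy in $\Pi_L$, and put $D=\mathbb E[\,|u^0_1-b_1|_2^2+g_1^\alpha\,]$. We claim that for large $R$,

$$
\mathcal C\ge C^{-1}D-CR^{-\alpha}.\tag{11}
$$

For $\alpha=1$, this follows from the terms with $t=1$. Otherwise $\alpha>\alpha_*$, so $\Lambda':=\gamma^{-1/\alpha}$ lies in $(1,\Lambda)$. Choose $f_*\in(0,1)$ so small that $(\Lambda-1)f_*\le1$ and

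$$
\Lambda'':=1+(1-f_*)(\Lambda-1)>\Lambda'.
$$

Put $\theta=\frac12\min(1,\Lambda-1)$.

Let $N<\infty$, and condition on a history up to time $1$ with $g_1>N^{-1/2}$. The variable $Nf_2$ is binomial with mean at least $2\theta Ng_1$. By Chebyshev's inequality, $f_2<\theta g_1$ has probability at most $C/(Ng_1)$.

If $0<f_t\le f_*$, then $Nf_{t+1}$ is conditionally a sum of independent Bernoulli variables with total mean at least $\Lambda''Nf_t$. So $f_{t+1}<\Lambda'f_t$ has conditional probability at most $C/(Nf_t)$. Until the first such failure, these bounds decrease geometrically. As $f_t$ is non-decreasing, with probability at least $1-C/(Ng_1)\ge1/2$ we have

$$
f_t\ge\min\big(f_*,\theta g_1(\Lambda')^{t-2}\big)\quad\text{for all }t\ge2.
$$

For $N=\infty$ and $g_1>0$, the same inequality holds surely.

At the first $t\ge2$ with $g_1(\Lambda')^{t-2}\ge1$, this gives $f_t\ge\min(f_*,\theta)$, while $\gamma^t\ge\gamma^3g_1^\alpha$. The conditional expected cost is thus at least $C^{-1}g_1^\alpha$. The histories with $g_1\le N^{-1/2}$ contribute at most $R^{-\alpha}$ to $\mathbb Eg_1^\alpha$. This proves (11).

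**Step 3: The positions must encode all of $y_0$.** The MF at time $1$ is determined by its position marginal $\bar\mu_1$ and by $c_0$. The variables $c_0$, $(y_0,\bar\mu_1)$ and $y_1$ are independent.

Let $K_c(\cdot\mid\bar\mu)$ be the law of the major action at the MF given by $(\bar\mu,c)$, averaged over the observation. The product kernel $K=\bigotimes_cK_c$ is $\kappa L$-Lipschitz in $\bar\mu$. Draw $\hat y\sim K(\cdot\mid\bar\mu_1)$, independently of $y_0$ given $\bar\mu_1$. Every class has probability at least $1/(s+1)$, so

$$
\mathbb E|\hat y-y_0|_2^2\le(s+1)\,\mathbb E|u^0_1-b_1|_2^2\le(s+1)D.\tag{12}
$$

Put $v=(8D)^{1/\alpha}$. By Markov's inequality, the event

$$
S=\big\{|\hat y-y_0|_2^2\le8(s+1)D,\ g_1\le v\big\}
$$

has probability at least $3/4$. On the other hand, $y_0$ is uniform on a polytope of dimension $\kappa s$. By Fubini's theorem, for each fixed $\bar\mu$,

$$
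\mathbb E\,K\big(\{y:|y-y_0|_2^2\le8(s+1)D\}\,\big|\,\bar\mu\big)\le CD^{\kappa s/2}.\tag{13}
$$

**Step 4: Counting readable MFs.** Suppose that $N<\infty$. At the first transition, at least $N/4$ agents are placed uniformly, except with probability $e^{-N/8}$. By Stirling's formula, a uniform multinomial distribution with $n$ trials and $d+1$ cells has atoms of size at most $Cn^{-d/2}$. Conditioning on the actions and on the set of uniformly placed agents, we obtain

$$
\mathbb P(\bar\mu_1=\bar\mu\mid y_0)\le CN^{-d/2}\quad\text{for every }\bar\mu.
$$

At most $(2Nv+1)^d$ values of $\bar\mu_1$ satisfy $g_1\le v$. Summing (13) over them gives

$$
\mathbb P(S)\le C(\sqrt N\,v+1)^dD^{\kappa s/2}.
$$

Suppose next that $L<\infty$. Take a $(4\kappa L)^{-1}$-net of the position marginals within distance $v$ of the uniform distribution. It has at most $(8\kappa Lv+1)^d$ points. Rounding $\bar\mu_1$ to this net changes $K$ by at most $1/4$ in total variation. Summing (13) over the net gives

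$$
\mathbb P(S)\le\tfrac14+C(Lv+1)^dD^{\kappa s/2}.
$$

Use the first bound if $R=\sqrt N$, and the second if $R=L$. In either case,

$$
1\le C\,(RD^{1/\alpha}+1)^dD^{\kappa s/2}.
$$

If $RD^{1/\alpha}\le1$, this forces $D\ge C^{-1}$. Otherwise it gives $D^{d/\alpha+\kappa s/2}\ge C^{-1}R^{-d}$. Both cases imply $D\ge C^{-1}R^{-\beta(\alpha)}$. Together with (10) and (11),

$$
\Delta(N,L)\ge C^{-1}R^{-\beta(\alpha)}-CR^{-\alpha}-CR^{-\alpha'}.
$$

Since $\alpha,\alpha'>\beta(\alpha)$, the claimed bound follows for large $R$.

**Step 5: No optimal memoryless policy in the limit.** For $N=\infty$, the policy of Step 1 has $\mathcal C=0$. An optimal memoryless policy would therefore have $D=0$. Then $\bar\mu_1$ is almost surely the uniform distribution, so $\hat y$ is independent of $y_0$. But (12) gives $\hat y=y_0$ almost surely. This is impossible, since $y_0$ is not constant. ∎
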